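\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ph}{\hat p}
\newcommand{\Ln}{L$^\natural$}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\pn}[1]{\lVert #1\rVert_\infty^{\pm}}

\title{Warm-Starts with Probabilistic Predictions:\\
L-/\Ln-Convex Function Minimization\\ with a Near-Linear Number of Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

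\begin{document}
\maketitle

\begin{abstract}
Known warm-starts for L-/\Ln-convex function minimization solve one submodular minimization problem per unit of prediction error. For general functions of $n$ variables, their bounds therefore give no polynomial improvement over the $\Ot(n^2)$ evaluations that suffice without predictions. We show that predictions can bring the cost down to near-linear. Suppose that a predictor gives a distribution for each variable, and that the product of these distributions puts mass $e^{-H}$ on the \emph{set of all optimal solutions}. Up to logarithmic factors, we find an exact minimizer with $n\cdot\poly(H)$ evaluations, or in $\poly(H)$ parallel rounds. The dependence on $n$ is optimal up to logarithmic factors. For polylogarithmic $H$, the round bound is exponentially below the known lower bound for algorithms without predictions. The proof reduces the problem to sparse submodular minimization through two facts: a sample from the prediction differs from some optimal solution in only $O(H)$ coordinates, and these coordinates account for all local descent. We also show that steepest descent can exploit the best of $k$ predictions of the least optimal solution with an $O(\log k)$ factor overhead, rather than the factor $k$ of running them side by side.
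\end{abstract}

\section{Introduction}\label{sec:intro}
A warm-start uses what was learned on past instances to solve a new instance faster. Dinitz et al.~\cite{Dinitz21} proved such a guarantee for bipartite matching. Sakaue and Oki~\cite{SO22,SO23} extended it to the minimization of L-/\Ln-convex functions $g\colon\Z^n\to\R\cup\{+\infty\}$. This class contains submodular function minimization (SFM), discrete energy minimization, and the duals of weighted matching and matroid intersection. The result of \cite{SO23} is that steepest descent needs $O(1+\mu)$ iterations if the prediction is within $\ell_\infty$-distance $\mu$ of the set of optimal solutions.

This leaves open whether predictions can beat the best algorithms that do without them. For general $g$, every iteration is an SFM instance on $n$ elements, for which the best published bounds are $\Ot(n^2)$ evaluations \cite{LSW15,EN26}. The cutting-plane method of \cite{LSW15}, applied to the convex extension of $g$, solves the \emph{whole} problem from scratch within that bound, up to logarithmic factors. So a useful prediction must make the entire computation cheaper than one iteration. The $\ell_\infty$-distance is also fragile, since one bad coordinate makes it arbitrarily large.

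We address both points by measuring a prediction by likelihood. Let the predictor output a distribution $\pi_i$ over the values of each variable $i$, as a per-pixel classifier does. For $\pi=\pi_1\times\dots\times\pi_n$, define
\begin{equation}\label{eq:H}
H(\pi;g)=\ln\frac{1}{\pi(\argmin g)}.
\end{equation}
As advocated in \cite{SO23}, this measure refers to the whole optimal set and involves no tie-breaking. The distinction matters. If $\argmin g=\{1,\dots,n\}^n$ and each $\pi_i$ is uniform on $\{0,\dots,n\}$, then $H<1$, although every single optimum has probability $(n+1)^{-n}$. Sampling from $\pi$ until an optimum appears takes about $e^{H}$ evaluations. We replace this exponential dependence by a polynomial one.

\subsection{Our Contribution}
Table~\ref{tab:results} lists our results. The main one is proved in Section~\ref{sec:main}: every L-/\Ln-convex function can be minimized with $n\cdot\poly(H)$ evaluations, up to logarithmic factors. In particular, for some absolute constant $c>0$, the bound is polynomially below $n^2$ whenever $H\le n^c$. The same algorithm handles an ordinary point prediction in which $\eta$ unknown coordinates are arbitrarily wrong, with $\eta$ in place of $H$. To our knowledge, these are the first warm-start bounds for general L-/\Ln-convex minimization that improve polynomially on the bounds without predictions.

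Two lower bounds put this in context. Even for $H=O(\log n)$, any algorithm needs $\Omega(n/\log n)$ evaluations (Appendix~\ref{app:lower}). Without predictions, any algorithm making polynomially many evaluations needs $\tilde\Omega(n^{1/3})$ rounds, already for SFM \cite{CCK21}. Our parallel version uses polylogarithmically many rounds when $H$ is polylogarithmic, so in that model the benefit of predictions is unconditional.

\begin{table}[t]
\centering
\caption{Bounds for general L-/\Ln-convex minimization. In this table, $\Ot$ and $\poly$ hide factors polylogarithmic in $n$, the size of the domain, and the range of $g$. The quantity $H_\mu$ is \eqref{eq:H} with $\argmin g$ enlarged by $\mu$ in the $\ell_\infty$-norm. A local optimization is one SFM instance.}\label{tab:results}
\medskip
\begin{tabular}{lll}\toprule
Prediction & Cost & Source\\\midrule
None & $\Ot(n^2)$ evaluations & \cite{LSW15}\\
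A point within $\mu$ of the optimal set & $O(1+\mu)$ local optimizations & \cite{SO23}\\\midrule
A product distribution & $n\cdot\poly(H)$ evaluations, or $\poly(H)$ rounds & Theorem~\ref{thm:main}\\
A point with $\eta$ wrong coordinates & $n\cdot\poly(\eta)$ evaluations, or $\poly(\eta)$ rounds & Theorem~\ref{thm:repair}\\
A product distribution, tolerance $\mu$ & $(1+\mu)\poly(H_\mu)$ local optimizations & Theorem~\ref{thm:noisy}\\
$k$ points, one within $\mu$ of the least optimum & $O((1+\mu)\log k)$ local optimizations & Theorem~\ref{thm:many}\\\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:iter} returns to the cost measure of \cite{SO22,SO23}, the number of local optimizations. We allow small errors in all coordinates together with large errors in a few, and we treat arbitrary finite collections of predictions. Section~\ref{sec:learn} shows how to learn predictions from past optimal sets.

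\paragraph{Remarks and Limitations.}
The main theorem uses the sparse SFM algorithms of Graur, Jiang, and Sidford~\cite{GJS23} as a black box. Our contribution is the reduction. The degree of the polynomial in $H$ is large, and we have not optimized it. The near-linear bound counts evaluations; the remaining computation is polynomial. The algorithm takes an upper bound on $H$ as input. Without one, we can double a guess and keep the best point seen. An optimum then appears within the stated bound, but certifying it costs one local optimization. For correlated predictions, we prove only an iteration bound, and it concerns one canonical optimum rather than the optimal set. Our learning guarantee competes with the best product distribution only up to a factor proportional to the number of values per variable.

\subsection{Related Work}
Warm-starts for graph problems have been analyzed under several error measures, including the number of wrong coordinates \cite{Dinitz21,Chen22}. Dinitz et al.~\cite{Dinitz24} studied distributional predictions for binary search, which is essentially the one-variable case of our problem. Several predictions were considered in \cite{Dinitz22,BS25}. Blum and Srinivas~\cite{BS25} treat the solver as a black box and compete with $k$ fixed or moving predictions at a cost polynomial in $k$.

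The closest work to our main theorem is on SFM with a minimizer of small cardinality \cite{ALS20,GJS23}. In our terms, that is the case of binary variables and the prediction $\ph=\mathbf 0$, so all errors have the same sign and size one. With errors of both signs, a steepest direction at $\ph$ may move many correct coordinates, and the sparse algorithms do not apply to it.

Our algorithm grows a set of suspect coordinates and reoptimizes over it, in the manner of greedy sparse recovery \cite{NT09}. Our concentration bound combines Talagrand's inequality \cite{Tal95} with a classical interpolation property of lattices \cite{BP75}. Theorem~\ref{thm:many} adapts the weighted-median rule for binary search in graphs \cite{EKS16}. A related halving argument for $\ell_\infty$-contractions appears in \cite{CLY24}.

\section{Preliminaries}
Let $V=\{1,\dots,n\}$ with $n\ge2$. We write $\one_X$ for the characteristic vector of $X\subseteq V$, and $\one=\one_V$. The symbols $\vee$ and $\wedge$ denote the coordinate-wise maximum and minimum. For $x\in\Z^V$ and non-empty $S\subseteq\Z^V$, the Hamming distance from $x$ to $S$ is
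\[
d_0(x,S)=\min_{y\in S}\,|\{i\in V: x_i\ne y_i\}|.
\]

\subsection{L-/\texorpdfstring{\Ln}{L-natural}-Convex Functions and Sets}
The facts below can be found in \cite[Chapters 5 and 7]{Murota03}. Let $\dom g=\{p: g(p)<+\infty\}$. A function $g$ with $\dom g\ne\emptyset$ is \emph{\Ln-convex} if and only if
\begin{equation}\label{eq:ts}
g(x)+g(y)\ \ge\ g\bigl((x-\alpha\one)\vee y\bigr)+g\bigl(x\wedge(y+\alpha\one)\bigr)
\qquad (x,y\in\Z^V,\ \alpha\in\Z_{\ge0}).
\end{equation}
The case $\alpha=0$ is submodularity. The sets $\dom g$ and $\argmin g$ are closed under $\vee$ and $\wedge$. Each of them, and its convex hull, is described by integer bounds on the coordinates $p_i$ and the differences $p_j-p_i$. A point $p\in\dom g$ is optimal if and only if $g(p\pm\one_X)\ge g(p)$ for all $X\subseteq V$.

The class is closed under fixing variables, adding separable convex functions, and infimal convolution with separable convex functions, whenever the result is proper. Every L-convex function is \Ln-convex and remains so when restricted to a box, so we state everything for \Ln-convex functions.

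\begin{assumption}\label{as:main}
The function $g\colon\Z^V\to\Z\cup\{+\infty\}$ is \Ln-convex and is given by an evaluation oracle. We know an inequality system for $\dom g$, and integers $C,M\ge2$ such that $\dom g\subseteq[-C,C]^V$ and $|g|\le M$ on $\dom g$. Predictions are supported on $[-C,C]^V\cap\Z^V$.
\end{assumption}

We make this assumption throughout. Testing whether $\dom g$ meets a given box, and finding a point in the intersection, are shortest-path problems that need no evaluations.

\subsection{Minimization Algorithms}
A \emph{local optimization} minimizes $g+\psi$ over the points $p\pm\one_X$, $X\subseteq V$, where the algorithm chooses $p$ and a separable convex function $\psi$. This is SFM for each sign; $\psi$ only adds a modular term or excludes elements. \emph{Steepest descent} moves to the result of a local optimization until no improvement is possible. Define the norm
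\[
\pn{x}=\max\{0,\max_i x_i\}+\max\{0,\max_i(-x_i)\},
\]
in which every move has length one.

\begin{proposition}[\cite{MS14}; see also \cite{SO23}]\label{pr:sd}
Steepest descent for an \Ln-convex function $g$, started from $p\in\dom g$, stops at a minimizer after at most $\min_{q\in\argmin g}\pn{q-p}$ moves.
\end{proposition}

\begin{proposition}[{\cite[Section 10.3]{Murota03}}]\label{pr:scale}
A function of $m$ variables satisfying Assumption~\ref{as:main} can be minimized deterministically in polynomial time with $m^{O(1)}\log C$ evaluations.
\end{proposition}

A \emph{round} is a batch of polynomially many evaluations submitted together.

\begin{proposition}[\cite{GJS23}]\label{pr:sparse}
Let $f\colon2^V\to\R$ be submodular and have a minimizer of cardinality at most $s$.
\begin{enumerate}
\item[(i)] A randomized polynomial-time algorithm finds a minimizer with high probability, using $\Ot(n\cdot\poly(s))$ evaluations.
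\item[(ii)] A deterministic algorithm finds a set whose value is within $\varepsilon$ of the minimum in $\Ot(\poly(s)\log(\max_X|f(X)|/\varepsilon))$ rounds.
\end{enumerate}
\end{proposition}

\section{Evaluation Complexity Bound}\label{sec:main}
This section proves our main result.

\begin{theorem}\label{thm:main}
Suppose that we are given a product distribution $\pi$, a number $h\ge H(\pi;g)$, and $\delta\in(0,1)$. With probability at least $1-\delta$, we can find a minimizer of $g$
\begin{enumerate}
\item[(i)] in polynomial time with $n\cdot(h+\log(nCM/\delta))^{O(1)}$ evaluations, or
\item[(ii)] in $(h+\log(nCM/\delta))^{O(1)}$ rounds.
\end{enumerate}
Both algorithms use only one sample from $\pi$.
\end{theorem}

We first show that the sample has few wrong coordinates. We then show how to find and correct them.

\subsection{A Sample Has Few Wrong Coordinates}
For an arbitrary set of product measure $e^{-H}$, a sample is typically within Hamming distance $O(\sqrt{n(1+H)})$, and halfspaces show that the factor $\sqrt n$ is needed. For optimal sets of \Ln-convex functions, this factor disappears.

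Let $S\subseteq\Z^V$ be non-empty and closed under $\vee$ and $\wedge$. A \emph{conflict} of $x$ with $S$ is a set $I$ of one or two coordinates such that no point of $S$ agrees with $x$ on $I$.

\begin{lemma}\label{lem:conf}
Let $W$ be the union of a maximal family of disjoint conflicts of $x$ with $S$. Then some point of $S$ agrees with $x$ outside $W$, and every point of $S$ differs from $x$ in at least $|W|/2$ coordinates of $W$.
\end{lemma}

\begin{proof}
Every point of $S$ differs from $x$ within each conflict, which gives the second claim. For the first, let $U=V\setminus W$, and assume $U\ne\emptyset$. By maximality, $U$ contains no conflict. So for all $i,j\in U$, some $y^{ij}\in S$ agrees with $x$ on $\{i,j\}$. The point $z^i=\bigwedge_{j\in U}y^{ij}$ belongs to $S$ and satisfies $z^i_i=x_i$ and $z^i_j\le x_j$ for all $j\in U$. Hence $\bigvee_{i\in U}z^i\in S$ agrees with $x$ on $U$.
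\end{proof}

\begin{lemma}\label{lem:conc}
If $\ph$ is drawn from a product distribution $\pi$, then
\[
\E\bigl[\exp\bigl(d_0(\ph,S)/16\bigr)\bigr]\le 1/\pi(S).
\]
\end{lemma}

\begin{proof}
Talagrand's inequality \cite[Theorem 4.1.1]{Tal95} states that $\E[\exp(d_{\mathrm T}(\ph,S)^2/4)]\le1/\pi(S)$ for every set $S$, where
\[
d_{\mathrm T}(x,S)=\max_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \min_{y\in S}\sum_{i:\,x_i\ne y_i}\alpha_i .
\]
It suffices to show $d_{\mathrm T}(x,S)^2\ge d_0(x,S)/4$. Take $W$ as in Lemma~\ref{lem:conf}, so that $d_0(x,S)\le|W|$. If $W$ is empty, we are done. Otherwise, the choice $\alpha=\one_W/\sqrt{|W|}$ gives $d_{\mathrm T}(x,S)\ge\sqrt{|W|}/2$.
\end{proof}

\subsection{Wrong Coordinates Account for All Descent}
For $p\in\dom g$, denote the upward and downward slopes by
\[
\rho^+(X)=g(p+\one_X)-g(p),\qquad \rho^-(X)=g(p-\one_X)-g(p).
\]
Both are submodular. A coordinate that is too high can pull many correct coordinates upward, so the minimizers of $\rho^+$ may be large. The next lemma says that any such gain is matched by two moves that involve only wrong coordinates.

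\begin{lemma}\label{lem:dom}
Let $p\in\dom g$ and $q\in\argmin g$. For every $X\subseteq V$ and $\sigma\in\{+,-\}$, there are sets $A\subseteq\{i:p_i<q_i\}$ and $B\subseteq\{i:p_i>q_i\}$ such that
\[
\rho^\sigma(X)\ \ge\ \rho^+(A)+\rho^-(B).
\]
\end{lemma}

\begin{proof}
We may assume $\sigma=+$, since $g(-\,\cdot\,)$ is also \Ln-convex. Let $x=p+\one_X$. If $x\notin\dom g$, the claim is trivial. Otherwise, let $Z=\{i:x_i>q_i\}$ and $y=x\wedge q\in\dom g$. Apply \eqref{eq:ts} to $(x,y)$ with $\alpha=1$, and to $(y+\one_Z,q)$ with $\alpha=0$:
\begin{align*}
g(x)+g(y)&\ge g(x-\one_Z)+g(y+\one_Z),\\
g(y+\one_Z)+g(q)&\ge g(q+\one_Z)+g(y).
\end{align*}
All terms are finite, and $g(q+\one_Z)\ge g(q)$. Adding the inequalities gives $g(x)\ge g(x-\one_Z)$.

Put $A=\{i\in X:p_i<q_i\}$ and $B=\{i\notin X:p_i>q_i\}$. Then $Z=(X\setminus A)\cup B$, so $x-\one_Z=p+\one_A-\one_B$. Submodularity for this point and $p$ yields
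\[
g(x)+g(p)\ \ge\ g(p+\one_A-\one_B)+g(p)\ \ge\ g(p+\one_A)+g(p-\one_B).\qedhere
\]
\end{proof}

\subsection{Repairing a Prediction}
Algorithm~\ref{alg:repair} maintains a set $W$ of suspect coordinates and optimizes over them exactly. To find new suspects, it charges a price $\lambda$ for moving any other coordinate:
\begin{equation}\label{eq:pen}
f^\sigma_\lambda(X)=\rho^\sigma(X)+\lambda\,|X\setminus W|\qquad(\sigma\in\{+,-\}).
\end{equation}
The price is lowered geometrically. Lemma~\ref{lem:dom} ensures that a wrong coordinate is caught while the minimizers of \eqref{eq:pen} are still small.

\begin{algorithm}[t]
\caption{Repairing a prediction $\ph$ with at most $\eta$ wrong coordinates}\label{alg:repair}
\begin{algorithmic}[1]
\State $W\gets$ the union of a maximal family of disjoint conflicts of $\ph$ with $\dom g$
\State $p\gets$ a minimizer of $g$ among the points that agree with $\ph$ outside $W$\label{st:fit}
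\State $\lambda\gets2^{\lceil\log_2(2M)\rceil}$
\State $X^\sigma\gets$ a minimizer of $f^\sigma_\lambda$, for each $\sigma\in\{+,-\}$\label{st:sfm}
\If{$\min_\sigma f_\lambda^\sigma(X^\sigma)<-\lambda\eta$}\label{st:test}
\State $W\gets W\cup X^+\cup X^-$, and go to Step~\ref{st:fit}\label{st:grow}
\EndIf
\If{$3\lambda\eta<1$} \Return $p$\EndIf
\State $\lambda\gets\lambda/2$, and go to Step~\ref{st:sfm}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Let $\eta\ge1$ be an integer with $d_0(\ph,\argmin g)\le\eta$. Then Algorithm~\ref{alg:repair} returns a minimizer of $g$. It executes Step~\ref{st:fit} at most $\eta+1$ times and Step~\ref{st:sfm} $O(\eta\log(\eta M))$ times. The set $W$, and every minimizer of every function considered in Step~\ref{st:sfm}, have at most $20\eta^2$ elements.
\end{lemma}

\begin{proof}
Fix $q\in\argmin g$ differing from $\ph$ in at most $\eta$ coordinates. By Lemma~\ref{lem:conf} with $S=\dom g$, we initially have $|W|\le2\eta$, and Step~\ref{st:fit} is always feasible. For the current $W$ and $p$, define
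\[
D=\{i\notin W:\ph_i\ne q_i\},\qquad \gamma=-\min_{\sigma,X}\rho^\sigma(X)\ge0 .
\]
Then $|D|\le\eta$, and $p$ agrees with $q$ outside $D\cup W$. The sets $A$ and $B$ of Lemma~\ref{lem:dom} are therefore disjoint subsets of $D\cup W$. So for every $\sigma$ and $X$, there are $A,B\subseteq D\cup W$ with
\begin{equation}\label{eq:key}
f_\lambda^+(A)+f_\lambda^-(B)\ \le\ \rho^\sigma(X)+\lambda\eta .
\end{equation}

\emph{Sparsity and correctness.}
We claim that $\gamma\le6\lambda\eta$ whenever Step~\ref{st:sfm} is executed. This holds after $\lambda$ is reset, because $\gamma\le2M\le\lambda$. If the test in Step~\ref{st:test} fails, then the left-hand side of \eqref{eq:key} is at least $-2\lambda\eta$, and hence $\gamma\le3\lambda\eta$. The claim therefore survives the halving of $\lambda$. The same bound gives $\gamma<1$ when the algorithm returns. Since $g$ is integer-valued, $\gamma=0$ at that time and $p$ is optimal.

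Any minimizer $X$ of $f^\sigma_\lambda$ satisfies $0\ge f^\sigma_\lambda(X)\ge-\gamma+\lambda|X\setminus W|$. By the claim,
\begin{equation}\label{eq:small}
|X\setminus W|\le6\eta .
\end{equation}

\emph{Progress.}
Suppose that the test in Step~\ref{st:test} succeeds. Then $\rho^\sigma(X^\sigma)<-\lambda\eta$ for some $\sigma$. By \eqref{eq:key}, there are a sign $\tau$ and a set $Y\subseteq D\cup W$ with $f^\tau_\lambda(Y)<0$. We show that $X^\tau$ meets $D$. If not, then $X^\tau\cap Y\subseteq W$, and the choice of $p$ in Step~\ref{st:fit} gives $f^\tau_\lambda(X^\tau\cap Y)\ge0$. Submodularity would then imply
\[
f^\tau_\lambda(X^\tau\cup Y)\ \le\ f^\tau_\lambda(X^\tau)+f^\tau_\lambda(Y)-f^\tau_\lambda(X^\tau\cap Y)\ <\ f^\tau_\lambda(X^\tau),
\]
contradicting the choice of $X^\tau$.

\emph{Counting.}
Each execution of Step~\ref{st:grow} thus shrinks $D$, so there are at most $\eta$ of them. After each execution of Step~\ref{st:fit}, the price is halved $O(\log(\eta M))$ times. By \eqref{eq:small}, we always have $|W|\le2\eta+12\eta^2$, and every minimizer in Step~\ref{st:sfm} has at most $8\eta+12\eta^2\le20\eta^2$ elements.
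\end{proof}

\begin{theorem}\label{thm:repair}
Suppose that we are given $\ph$, a positive integer $\eta\ge d_0(\ph,\argmin g)$, and $\delta\in(0,1)$. We can find a minimizer of $g$ with probability at least $1-\delta$ in polynomial time, using $n\cdot(\eta+\log(nCM/\delta))^{O(1)}$ evaluations. We can also find one deterministically in $(\eta+\log(nCM))^{O(1)}$ rounds.
\end{theorem}

\begin{proof}
We may assume $\eta\le n$. Run Algorithm~\ref{alg:repair}. By Lemma~\ref{lem:alg} and Proposition~\ref{pr:scale}, all executions of Step~\ref{st:fit} together take $\eta^{O(1)}\log C$ evaluations.

The functions in Step~\ref{st:sfm} may take the value $+\infty$. Appendix~\ref{app:finite} replaces each by a finite submodular function with the same minimizers, at the cost of one evaluation of $g$ per evaluation. Proposition~\ref{pr:sparse} then applies with $s=20\eta^2$.

Let $N=O(\eta\log(\eta M))$ bound the number of these SFM instances. For the first claim, solve each one $O(\log(N/\delta))$ times by Proposition~\ref{pr:sparse}(i) and keep the best answer. With probability at least $1-\delta$, all instances are solved exactly.

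For the second claim, note that $\lambda$ is always a power of two between $1/(6\eta)$ and $4M$. The values of the finite functions are thus multiples of $\min\{1,\lambda\}$ and are $O(nM)$ in absolute value. So Proposition~\ref{pr:sparse}(ii) with $\varepsilon=1/(7\eta)$ returns exact minimizers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw $\ph\sim\pi$ and let $\eta=\lceil16(h+\ln(2/\delta))\rceil$. Lemma~\ref{lem:conc} with $S=\argmin g$ and Markov's inequality give $d_0(\ph,\argmin g)\le\eta$ with probability at least $1-\delta/2$. Apply Theorem~\ref{thm:repair} with failure probability $\delta/2$, and stop the run if it exceeds the stated budget.
\end{proof}

\section{Iteration Bounds}\label{sec:iter}
We now count local optimizations, as in \cite{SO22,SO23}. This lets us use weaker predictions.

\subsection{Predictions with Small Errors Everywhere}
For an integer $0\le\mu\le2C$, let $S_\mu$ be the set of integer points within $\ell_\infty$-distance $\mu$ of $\argmin g$, and let $H_\mu(\pi;g)=\ln(1/\pi(S_\mu))$. The setting of \cite{SO23} corresponds to a point mass with $H_\mu=0$.

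\begin{theorem}\label{thm:noisy}
Given a product distribution $\pi$, the tolerance $\mu$, a number $h\ge H_\mu(\pi;g)$, and $\delta\in(0,1)$, we can minimize $g$ with probability at least $1-\delta$ using
\[
(1+\mu)\,(h+\log(CM/\delta))^{O(1)}
\]
local optimizations. Given instead a point $\ph$ and $\eta\ge d_0(\ph,S_\mu)$, the bound $(1+\mu)(\eta+\log(CM))^{O(1)}$ holds deterministically.
\end{theorem}

\begin{proof}
Let $\tilde g(p)=\min\{g(z):\|z-p\|_\infty\le\mu\}$. This is the infimal convolution of $g$ with the indicator of a box, so it is \Ln-convex, and $\argmin\tilde g=S_\mu$. An inequality system for $\dom\tilde g$ is obtained from the tightest system for $\dom g$ by relaxing coordinate bounds by $\mu$ and difference bounds by $2\mu$. Thus $\tilde g$ satisfies Assumption~\ref{as:main} with $3C$ in place of $C$. Lemma~\ref{lem:conc} reduces the first claim to the second, for which we run Algorithm~\ref{alg:repair} on $\tilde g$.

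Evaluating $\tilde g$ means minimizing $g$ over a box of side $2\mu$. By Proposition~\ref{pr:sd}, this takes $O(1+\mu)$ local optimizations from any feasible point of the box. The upward problem in Step~\ref{st:sfm} can be written as
\[
\min_{X\subseteq V}\bigl\{\tilde g(p+\one_X)+\lambda|X\setminus W|\bigr\}
=\min_{p-\mu\one\le z\le p+(\mu+1)\one}\Bigl\{g(z)+\lambda\sum_{i\notin W}\max\{0,z_i-p_i-\mu\}\Bigr\}.
\]
Indeed, for $z$ in this box, the smallest $X$ with $\|z-p-\one_X\|_\infty\le\mu$ is $\{i:z_i=p_i+\mu+1\}$, and no such $X$ exists for other $z$. The right-hand side is again solved by $O(1+\mu)$ local optimizations. The downward problem is symmetric.

Lemma~\ref{lem:alg} and Proposition~\ref{pr:scale} now give the bound. A final evaluation of $\tilde g$ at the returned point produces a minimizer of $g$.
\end{proof}

\subsection{Correlated Predictions}
Next, let $\pi$ be any distribution on an explicitly listed set of $k\ge2$ integer points, which may be infeasible. Since $\argmin g$ is finite and closed under $\wedge$, it has a least element $p^\dagger$.

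\begin{theorem}\label{thm:many}
Given an integer $R\ge1$, we can minimize $g$ deterministically with
\[
O\Bigl(R\cdot\Bigl(1+\log\frac{1}{\pi(\{q:\pn{q-p^\dagger}\le R\})}\Bigr)\Bigr)
\]
local optimizations. Given only points $q^1,\dots,q^k$, we can do so with $O((1+\min_j\pn{q^j-p^\dagger})\log k)$ local optimizations. In both cases the output is $p^\dagger$, and the additional time per local optimization is polynomial.
\end{theorem}

\begin{proof}
Add $\sum_i p_i/(2Cn+1)$ to $g$, which makes $p^\dagger$ the unique minimizer. Since moves have length one, Proposition~\ref{pr:sd} implies that every move of steepest descent reduces the distance to $p^\dagger$ by exactly one.

Let $Q$ initially be the support of $\pi$. While $Q\ne\emptyset$, perform the following phase.
\begin{enumerate}
\item Find $p\in\dom g$ minimizing $\Phi(p)=\sum_{q\in Q}\pi(q)\pn{p-q}$.
\item Run $4R$ iterations of steepest descent from $p$. If it stops, return its output. Otherwise, let $p'$ be the point reached.
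\item Keep in $Q$ only the points $q$ with $\pn{p'-q}\le\pn{p-q}-2R$.
\end{enumerate}
The first step minimizes $\sum_q\pi(q)(u_q-l_q)$ subject to $l_q\le0\le u_q$, $l_q\le p_i-q_i\le u_q$, and the system for $\dom g$. These are integer difference constraints, so an integer optimum can be found in polynomial time without evaluations.

A point $q$ with $\pn{q-p^\dagger}\le R$ is never removed, because
\[
\pn{p'-q}\le\pn{p'-p^\dagger}+R=\pn{p-p^\dagger}-3R\le\pn{p-q}-2R .
\]
Let $\kappa$ be the fraction of the mass $\pi(Q)$ that a phase keeps. No distance grows by more than $4R$ when $p$ is replaced by $p'$. Since $p'\in\dom g$, the choice of $p$ gives
\[
0\le\Phi(p')-\Phi(p)\le\bigl(-2R\kappa+4R(1-\kappa)\bigr)\,\pi(Q),
\]
and hence $\kappa\le2/3$. This proves the first bound.

For the second, let $\pi$ be uniform and try $R=1,2,4,\dots$. Each attempt returns $p^\dagger$ or empties $Q$ within $O(\log k)$ phases. It returns $p^\dagger$ once $R\ge\min_j\pn{q^j-p^\dagger}$.
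\end{proof}

This gives a guarantee against the moving predictions of Blum and Srinivas~\cite{BS25} whose overhead does not depend on their number.

\begin{corollary}
Let $g_1,\dots,g_T$ arrive online, with least minimizers $p_1^\dagger,\dots,p_T^\dagger$. A deterministic algorithm solves them with $O((T+K)\log(T+1))$ local optimizations in total, where
\[
K=\sum_{t=1}^T\Bigl(\min_j\pn{x^j_t-p_t^\dagger}+\sum_j\pn{x^j_t-x^j_{t-1}}\Bigr).
\]
The bound holds simultaneously for every finite family of trajectories $(x_t^j)_{t=0}^T$ with $x_0^j=\mathbf 0$.
\end{corollary}

\begin{proof}
Put $p_0^\dagger=\mathbf 0$. At time $t$, apply Theorem~\ref{thm:many} to $p_0^\dagger,\dots,p_{t-1}^\dagger$. Assign each time to a nearest trajectory. If $t$ is assigned to $j$, let $s$ be the previous time assigned to $j$, or $0$ if there is none. Then
\[
\pn{p_t^\dagger-p_s^\dagger}\le\pn{p_t^\dagger-x_t^j}+\pn{x_t^j-x_s^j}+\pn{x_s^j-p_s^\dagger}.
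\]
The right-hand sides sum to at most $2K$.
\end{proof}

\section{Learning Predictions}\label{sec:learn}
The loss $H(\pi;g)$ need not be convex in the marginals of $\pi$. Lemma~\ref{lem:conc} nevertheless lets us compete with it through a convex loss. We follow the online gradient descent approach of \cite{SO23}, with the loss
\[
\ell(x;g)=\min\{\|x-y\|_1: y\in\conv(\argmin g)\}.
\]

\begin{theorem}\label{thm:learn}
For any sequence $g_1,\dots,g_T$ fixed in advance, a polynomial-time online algorithm produces random integer predictions $\ph_t$, each chosen before seeing $g_t$, such that
\[
\sum_{t=1}^T\E[d_0(\ph_t,\argmin g_t)]\ \le\ 32C\inf_\pi\sum_{t=1}^T H(\pi;g_t)+Cn\sqrt T ,
\]
where $\pi$ ranges over product distributions on $[-C,C]^V\cap\Z^V$.
\end{theorem}

\begin{proof}
Write $S_t=\argmin g_t$. An inequality system for $S_t$ is obtained in polynomial time by minimizing $g_t$ plus a small multiple of each of the linear functions $\pm p_i$ and $p_j-p_i$. Linear programming then gives a subgradient of the convex function $\ell(\cdot\,;g_t)$, and its $\ell_2$-norm is at most $\sqrt n$. Online gradient descent on $[-C,C]^V$ therefore produces points $x_t$ with regret at most $Cn\sqrt T$ (see \cite[Section 4.1]{SO23}).

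If $\bar x$ is the mean of $\pi$, then convexity, Jensen's inequality, and Lemma~\ref{lem:conc} give
\[
\ell(\bar x;g_t)\le 2C\,\E_{p\sim\pi}[d_0(p,S_t)]\le32C\,H(\pi;g_t).
\]

Finally, let $\ph_t=\lfloor x_t+\theta\one\rfloor$ with $\theta$ uniform in $[0,1)$. Let $y\in\conv(S_t)$ attain $\ell(x_t;g_t)$. Rounding with a common shift preserves integer bounds on coordinates and differences, so $\lfloor y+\theta\one\rfloor\in S_t$. This point differs from $\ph_t$ in coordinate $i$ with probability at most $|x_{t,i}-y_i|$. Hence $\E[d_0(\ph_t,S_t)]\le\ell(x_t;g_t)$.
\end{proof}

The quantity $d_0(\ph_t,\argmin g_t)$ is the error that governs Theorem~\ref{thm:repair}. When each variable has a bounded number of values, as in SFM, its average is therefore within a constant factor of the best average value of $H$, up to a term that vanishes as $T$ grows.

\section{Conclusion}
We have shown that a coordinate-wise prediction giving probability $e^{-H}$ to the optimal set allows L-/\Ln-convex minimization with $n\cdot\poly(H)$ evaluations, up to logarithmic factors. Thus predictions can make the whole problem cheaper than the best published bound for one steepest descent iteration. Two questions remain. The first is whether $\Ot(n(1+H))$ evaluations suffice, which for the uniform distribution would recover the cutting-plane bound. The second is whether independence can be dropped while keeping both the near-linear bound and the dependence on the entire optimal set.

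\begin{thebibliography}{99}\small
\bibitem{ALS20} B.~Axelrod, Y.~P. Liu, and A.~Sidford. Near-optimal approximate discrete and continuous submodular function minimization. \emph{SODA}, 2020.
\bibitem{BP75} K.~A. Baker and A.~F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Math. Z.}, 143, 1975.
\bibitem{BS25} A.~Blum and V.~Srinivas. Competitive strategies to use ``warm start'' algorithms with predictions. \emph{SODA}, 2025.
\bibitem{CCK21} D.~Chakrabarty, Y.~Chen, and S.~Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization. \emph{FOCS}, 2021.
\bibitem{Chen22} J.~Y. Chen, S.~Silwal, A.~Vakilian, and F.~Zhang. Faster fundamental graph algorithms via learned predictions. \emph{ICML}, 2022.
\bibitem{CLY24} X.~Chen, Y.~Li, and M.~Yannakakis. Computing a fixed point of contraction maps in polynomial queries. \emph{STOC}, 2024.
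\bibitem{Dinitz21} M.~Dinitz, S.~Im, T.~Lavastida, B.~Moseley, and S.~Vassilvitskii. Faster matchings via learned duals. \emph{NeurIPS}, 2021.
\bibitem{Dinitz22} M.~Dinitz, S.~Im, T.~Lavastida, B.~Moseley, and S.~Vassilvitskii. Algorithms with prediction portfolios. \emph{NeurIPS}, 2022.
\bibitem{Dinitz24} M.~Dinitz, S.~Im, T.~Lavastida, B.~Moseley, A.~Niaparast, and S.~Vassilvitskii. Binary search with distributional predictions. \emph{NeurIPS}, 2024.
\bibitem{EKS16} E.~Emamjomeh-Zadeh, D.~Kempe, and V.~Singhal. Deterministic and probabilistic binary search in graphs. \emph{STOC}, 2016.
\bibitem{EN26} A.~Ene and H.~L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.
\bibitem{GJS23} A.~Graur, H.~Jiang, and A.~Sidford. Sparse submodular function minimization. \emph{FOCS}, 2023.
\bibitem{LSW15} Y.~T. Lee, A.~Sidford, and S.~C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. \emph{FOCS}, 2015.
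\bibitem{Murota03} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{MS14} K.~Murota and A.~Shioura. Exact bounds for steepest descent algorithms of L-convex function minimization. \emph{Oper. Res. Lett.}, 42, 2014.
\bibitem{NT09} D.~Needell and J.~A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. \emph{Appl. Comput. Harmon. Anal.}, 26, 2009.
\bibitem{Raz92} A.~A. Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.}, 106, 1992.
\bibitem{SO22} S.~Sakaue and T.~Oki. Discrete-convex-analysis-based framework for warm-starting algorithms with predictions. \emph{NeurIPS}, 2022.
\bibitem{SO23} S.~Sakaue and T.~Oki. Rethinking warm-starts with predictions: Learning predictions close to sets of optimal solutions for faster L-/\Ln-convex function minimization. arXiv:2302.00928, 2023.
\bibitem{Tal95} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81, 1995.
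\end{thebibliography}

\appendix
\section{Removing Infinite Values}\label{app:finite}
We recall the standard extension of a submodular function from a lattice of sets. Let $f=f^\sigma_\lambda$ be as in \eqref{eq:pen}. The family $\mathcal R$ of sets on which $f$ is finite contains $\emptyset$ and is closed under union and intersection. Delete the elements that belong to no member of $\mathcal R$. For a set $X$ of remaining elements, let $\overline X$ be the smallest member of $\mathcal R$ containing $X$. Both operations are reachability computations on the inequalities of $\dom g$ that are tight at $p$. Define
\[
\bar f(X)=f(\overline X)+2M\,|\overline X\setminus X| .
\]
This function equals $f$ on $\mathcal R$ and exceeds $\min f$ elsewhere, so it has the same minimizers as $f$.

The function $\phi(X)=f(X)+2M|X|$ is submodular on $\mathcal R$. It is also non-decreasing, because $|g|\le M$ and $\lambda\ge0$. Since $\overline{X\cup Y}=\overline X\cup\overline Y$ and $\overline{X\cap Y}\subseteq\overline X\cap\overline Y$, we have
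\[
\phi(\overline X)+\phi(\overline Y)\ge\phi(\overline X\cup\overline Y)+\phi(\overline X\cap\overline Y)\ge\phi(\overline{X\cup Y})+\phi(\overline{X\cap Y}).
\]
Hence $\bar f(X)=\phi(\overline X)-2M|X|$ is submodular.

\section{Evaluation Lower Bound}\label{app:lower}
\begin{proposition}
There is a product distribution $\pi$ with the following property. Any randomized algorithm that minimizes, with probability at least $2/3$, every $g$ with $\dom g=\{0,1\}^V$, $M=n$, and $H(\pi;g)\le1+\ln n$ needs $\Omega(n/\log n)$ evaluations.
\end{proposition}

\begin{proof}
Let two players hold $a,b\in\{0,1\}^V$, with the promise that $a_j=b_j=1$ for at most one $j$. Deciding whether such a $j$ exists requires $\Omega(n)$ bits of randomized communication \cite{Raz92}.

Define $g(p)=\sum_i(1-a_i-b_i)p_i$ on $\{0,1\}^V$. If no such $j$ exists, then $\mathbf 0$ is optimal with value $0$. Otherwise, $\one_{\{j\}}$ is optimal with value $-1$. Let $\pi$ set each coordinate to one independently with probability $1/n$. Both points have probability at least $1/(en)$, so $H(\pi;g)\le1+\ln n$.

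The players can simulate one evaluation of $g$ with $O(\log n)$ bits. Evaluating $g$ at the algorithm's output then decides their problem.
\end{proof}

\end{document}
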